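# Exact recall from the merge context: a critical merging parameter for discrete sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

The merge self-organizing map (MSOM) represents the history of a sequence by one exponentially weighted sum with decay $\beta$. For $\beta>1/2$ the codes of different histories can overlap. We determine when the history can nevertheless be read back. Every stationary ergodic source over a finite alphabet in $\mathbb R^d$ has a critical value $\beta_c$, which we express by entropy rates of linearly filtered versions of the source. For $\beta<\beta_c$ outside a source-dependent set of Hausdorff dimension zero, the context known to precision $\beta^n$ almost surely determines the last $(1-o(1))n$ symbols without error. For every $\beta>\beta_c$, even the exact context loses a positive amount of information per symbol. In the first regime, every finite map with small quantization error recalls long histories with high probability, and suitably constructed maps with $N$ neurons reach the optimal depth $(1-o(1))\log N/h$ for entropy rate $h>0$.

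*Key words:* Self-organizing map, merge context, fractal encoding, memory depth, entropy, overlapping iterated function systems.

## 1 Introduction

A recursive model for sequences has to compress an unbounded past into a state of fixed size. The merge SOM of Strickert and Hammer [13] uses a particularly small state, a context vector with the dimension of a single input. Their first theorem identifies its target. With enough neurons and no neighborhood cooperation, an exponentially weighted sum of the past inputs is a stable fixed point of training.

That theorem does not say whether the past can be recovered from this fractal code. For symbols at the corners of a simplex and a merging parameter $\beta<1/2$, recovery is immediate, since different symbols lead to disjoint regions. A small $\beta$, however, quickly pushes old symbols below the resolution of the map. The DNA experiment in [13] uses $\beta=0.75$, where the regions overlap heavily. How large can $\beta$ be if the history is to remain readable?

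We answer this question for stationary ergodic sources over a finite alphabet, for any encoding of the symbols in any dimension. There is a sharp critical value $\beta_c$. Below it, apart from a set of parameters of Hausdorff dimension zero, overlaps asymptotically cost nothing: a given precision reveals as many symbols as it would for a non-overlapping code, and reveals them exactly. Above it, not even the most recent symbol in the context is determined with certainty. Comparing the entropy rate $h$ with the available volume suggests the value $\exp(-h/d)$. This is correct for scalar inputs and false in general.

Section 2 discusses earlier work. Section 3 states the results for the ideal context and for finite maps, and Section 4 evaluates them for the discrete sources of [13]. The proofs are in the appendices. They use only textbook results from algebra, analysis, ergodic theory and information theory.

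## 2 Related Work

### *2.1 Fractal codes in sequence models*

**Leaky integration** underlies the temporal Kohonen map and the recurrent SOM [17], as well as MSOM [4,13]. Tiňo [15] relates the dimensions of such codes to the entropies of the source when there are no overlaps. Zhang et al. [19] observe that, for all but countably many decay factors, distinct finite words have distinct one-hot codes. This requires unlimited precision and does not extend to infinite histories. Voegtlin [18] evaluates recursive maps by the length of the history that the winner identifies. We use a probabilistic version of this depth.

### *2.2 Overlapping fractal codes*

**Dimension formulas** for overlapping codes are known in great generality. Hochman treated independent symbols under an exponential separation condition [5,6]. Jordan and Rapaport [7] extended the result on the line to all ergodic sources. For independent symbols on the line, the separation condition has recently been removed [8,9]; see [10] for diagonal systems.

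A code of dimension $h/\log(1/\beta)$ may still leave $\exp(o(n))$ candidates for the last $n$ symbols at precision $\beta^n$. For independent symbols, this dimension implies almost sure invertibility at infinite precision [3,11], but it does not say what precision suffices.

**Stable inverses** on sets of full measure are known for random linear projections [2] and, under transversality and a restriction on the dimension, for parametrized coding maps [1]. These results are the closest to our Theorem 1. Here the encoding is fixed, one scalar parameter has to serve all $d$ coordinates, and transversality is not assumed.

**Methods.** Lemma 4 adapts Hochman's principle that repeated convolution fills a subspace [5,6] to variables which are only approximately independent. It uses two-point components as in [16]. The resampling in Lemma 5 is that of the entropic Balog–Szemerédi–Gowers lemma [14], and the covering argument in Lemma 3 follows [5]. The main new ingredients are the formula for $\beta_c$ and the passage from entropy estimates to error-free decoding in Lemmas 2 and 7.

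## 3 The Memory of the Merge Context

### *3.1 Definition of the merge context*

Each neuron $i$ has a weight $\boldsymbol w^i\in\mathbb R^d$ and a context $\boldsymbol c^i\in\mathbb R^d$. For fixed $\alpha,\beta\in(0,1)$, the winner $I_t$ for the input $\mathbf x^t$ minimizes

$$\mathrm d_i(t)=(1-\alpha)|\mathbf x^t-\boldsymbol w^i|^2+\alpha|\mathsf c^t-\boldsymbol c^i|^2,\qquad \mathsf c^t=(1-\beta)\boldsymbol w^{I_{t-1}}+\beta\boldsymbol c^{I_{t-1}}.$$

Throughout, $(\mathbf x^t)_{t\in\mathbb Z}$ is a stationary ergodic source with values in a finite set $A\subset\mathbb R^d$ and entropy rate $h$. Logarithms are natural, and $\chi=\log(1/\beta)$.

Fix $t$, put $X_j=\mathbf x^{t-1-j}$, and write $X_{[0,n)}=(X_0,\dots,X_{n-1})$ for the last $n$ symbols. Without quantization error, the recursion produces the context

$$\mathbf y^t=(1-\beta)Y,\qquad Y=\sum_{j\ge0}\beta^jX_j .$$

This is the stationary form of the fixed point derived in [13, Appendix A].

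### *3.2 The critical merging parameter*

We identify a word $u=(u_0,\dots,u_{n-1})$ with the vector polynomial $u(z)=\sum_ju_jz^j$.

**Definition 1** *A* filter of corank $r\in\{0,\dots,d\}$ *is a $(d-r)\times d$ matrix $F(z)$ of formal real power series such that $F(0)$ has rank $d-r$. Its output on a word of length $n$ is $Fu=F(z)u(z)\bmod z^n$. Put*

$$H_r(n)=\max_F H\big(X_{[0,n)}\mid FX_{[0,n)}\big),\qquad h_r=\lim_{n\to\infty}\frac{H_r(n)}n,$$

*where $F$ ranges over the filters of corank $r$. The* critical merging parameter *is*

$$\beta_c=\exp\Big(-\max_{1\le r\le d}\frac{h_r}{r}\Big).$$

The maximum over $F$ exists because $A^n$ has finitely many partitions. For a concatenation $vw$, the output $F(vw)$ determines $Fv$, and together with $v$ it determines $Fw$. Hence $H_r$ is subadditive, and the limit exists and is an infimum. We have $h_0=0$ and $h_d=h$. Invertible affine changes of the encoding do not affect $\beta_c$.

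The number $h_r$ is the information per symbol that can remain hidden when $r$ channels are unobserved. The condition $\beta<\beta_c$ says that $h_r<r\chi$ for all $r\ge1$. These inequalities resemble those of Slepian and Wolf [12].

Let $\pi_V$ denote the orthogonal projection with kernel $V$. The filter output and $X_{[0,j)}$ together determine $F(0)X_j$. The chain rule therefore gives, for every $k\ge0$,

$$h_r\le\max_{\dim V=r}H\big(X_k\mid \pi_VX_k,\,X_{[0,k)}\big).\tag{1}$$

For independent symbols, constant filters show that (1) is an equality.

In general, filters with memory are needed. Let $X_j=(b_j,b_{j+1})$ for independent fair bits $b_j$. Every nonzero constant filter retains the full entropy rate, but $F=(1,-z)$ outputs zeros after the first step. Thus $h_1=\log2$ and $\beta_c=1/2$, whereas $\exp(-h/d)=2^{-1/2}$.

### *3.3 Properties of the merge context*

**Theorem 1** *There is a set $\mathcal E\subset(0,1)$ of Hausdorff dimension zero, depending on the source, with the following property. Let $\beta<\beta_c$, $\beta\notin\mathcal E$ and $0<\delta<1$. Then there are decoders $\Psi_n$ such that, almost surely, for all sufficiently large $n$,*

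$$\Psi_n(y)=X_{[0,\lfloor(1-\delta)n\rfloor)}\qquad\text{for every }y\text{ with }|y-Y|\le\beta^n .$$

*In particular, $Y$ almost surely determines the entire history.*

The proof is given in Appendix A. No mixing assumption is made, and the perturbation of $Y$ may be adversarial.

Some exceptions are unavoidable. For $A=\{0,1\}$ and $\beta=(\sqrt5-1)/2$, the words $100$ and $011$ have the same code. This prevents decoding for every nondegenerate coin, however small its entropy.

Above the critical value there are no exceptions.

**Theorem 2** *Let $\beta>\beta_c$, so that $\lambda=\max_r(h_r-r\chi)>0$. Then*

$$H(X_{[0,L)}\mid Y)\ge\lambda L\qquad\text{for every }L\ge1.$$

The proof is in Appendix B.

A set of dimension zero could contain all rational numbers. For invertibility at infinite precision we can exclude this. By affine invariance, the next result covers all simplex encodings.

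**Theorem 3** *Let $A\subset\mathbb Z^d$ and $\beta_0<\beta_c$. For all but finitely many rational $\beta\in(0,\beta_0]$, the code $Y$ almost surely determines the entire history.*

Appendix C contains the proof.

### *3.4 Maps with finitely many neurons*

Consider a map with fixed prototypes $(\boldsymbol w^i,\boldsymbol c^i)$, running in any regime in which $(\mathbf x^t,I_t)$ is jointly stationary. Such a regime exists, as a limit point of time averages. The quantization error of the map is $Q=\mathbb E\,\mathrm d_{I_t}(t)$.

**Definition 2** *A map* recalls $L$ symbols with error $\delta$ *if some function of $I_t$ equals $X_{[0,\lfloor L\rfloor)}$ with probability at least $1-\delta$.*

**Theorem 4** *Fix the source, $\alpha$, $\beta$ and $0<\delta<1$.*

*(a) Let $\beta<\beta_c$ and $\beta\notin\mathcal E$. Every map with sufficiently small $Q>0$ recalls $(1-\delta)\log(1/Q)/(2\chi)$ symbols with error $\delta$.*

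*(b) Suppose in addition that $h>0$. For all large $N$, some map with at most $N$ neurons recalls $(1-\delta)\log N/h$ symbols with error $\delta$, and none recalls $(1+\delta)\log N/h$ symbols with error $\delta$.*

*(c) Let $\beta>\beta_c$ and $\theta>0$. There are $L$ and $p>0$ such that, for every $g>0$, no map with $Q\le g^2$ and prototypes at mutual distance at least $\theta g$ recalls $L$ symbols with error $p$. For $\theta\le1$, such maps exist for all small $g$.*

The proof is in Appendix D. Part (a) applies however the map was trained. Part (c) shows that above $\beta_c$ a small quantization error does not guarantee even a fixed depth. The maps in (b) are constructed, and we do not claim that training finds them.

## 4 Examples

### *4.1 Binary automata*

For scalar inputs, $\beta_c=\exp(-h)$. Fair independent bits give $\beta_c=1/2$, so the first experiment in [13] runs exactly at the critical value. The biased automaton studied there has switching probabilities $0.3$ and $0.4$. Its entropy rate is $h\approx0.6375$, and $\beta_c\approx0.529$.

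### *4.2 Reber grammar*

For a simplex encoding, a subspace of dimension $r$ identifies letters within groups whose sizes $s_i$ satisfy $\sum_i(s_i-1)\le r$. Every such grouping can be realized.

Consider concatenated Reber words with equiprobable branches. Two consecutive letters determine the state from which they start. Four states can be entered by more than one letter:

| Stationary probability | Law of the entering letter |
|---|---|
| $1/8$ | T, S with probability $1/2$ each |
| $1/8$ | P, X with probability $1/2$ each |
| $1/8$ | S, V with probability $1/2$ each |
| $1/4$ | T with probability $1/2$; P, X with $1/4$ each |

Hence $h=\frac34\log2$. In (1) with $k=2$, the best grouping is $\{\mathrm P,\mathrm X\}$ for $r=1$ and $\{\mathrm P,\mathrm T,\mathrm X\}$ for $r=2$. Together with $h_r\le h$, this gives $h_r\le\frac r4\log2$ for all $r$. Therefore

$$\beta_c\ge2^{-1/4}\approx0.84 .$$

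Exact recall thus persists for almost every $\beta$ up to $0.84$, far beyond the value $0.5$ used in [13].

### *4.3 DNA sequences*

Take independent uniform letters on a simplex with $k$ corners. Then $h_r$ is the maximum of $\sum_i(s_i/k)\log s_i$ over the groupings above. Since $s\log s/(s-1)$ increases with $s$,

$$\beta_c=k^{-1/(k-1)}.$$

For four nucleotides this is about $0.630$. At $\beta=0.75$, Theorem 2 gives a loss of more than $0.75$ of the two bits per nucleotide. More generally, $0.75$ is supercritical for every stationary ergodic nucleotide model with more than $1.25$ bits per symbol. These statements concern recall from an ongoing stream. They do not limit the classification of short strings.

## 5 Conclusions

For stationary ergodic sources over a finite alphabet, the readability of the merge context is governed by the inequalities $h_r<r\log(1/\beta)$. If all of them hold, then outside a zero-dimensional set of parameters the history can be decoded exactly, at the rate of a non-overlapping code. If one of them is strictly reversed, information is lost at a positive rate.

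The results do not cover $\beta=\beta_c$, and they do not say whether training reaches a small quantization error. An explicit description of $\mathcal E$ and a corresponding threshold for continuous-valued sources are also left open.

## A Proof of Theorem 1

The proof has two stages. First we show that below $\beta_c$ the code fills no direction. Then we show that, if many typical words were confusable, many confusable pairs would share one difference. Such differences are rare, so few parameters can be near their roots.

### *A.1 Cells and typical words*

Write $S(u)=u(\beta)$ and $\rho=\max_{a\in A}|a|/(1-\beta)$. Let $[y]_n$ be the dyadic cube containing $y$ whose side lies in $(\beta^n/2,\beta^n]$. We call it a *cell of level $n$*. The cells are nested. If a variable $Z$ determines $y$ up to an error $O(\beta^n)$, then $H([y]_n\mid Z)=O(1)$. We use this fact without further comment. Constants $C$ never depend on word lengths.

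For a word $u$ of length $n$ and a subspace $V$, put $\langle u\rangle_V=[\pi_VS(u)]_n$ and

$$a_n(V)=H\big(X_{[0,n)}\mid\langle X_{[0,n)}\rangle_V\big).$$

Cut an arbitrary random word $u$ into consecutive blocks $u^1,u^2,\dots$. The cell $\langle u\rangle_V$ and the blocks before $u^i$ determine $\pi_VS(u^i)$ up to $O(\beta^{|u^i|})$. By the chain rule,

$$H(u\mid\langle u\rangle_V)\le\sum_i\big(H(u^i\mid\langle u^i\rangle_V)+C_0\big),\tag{2}$$

with $C_0$ independent of $V$ and of the law of $u$. In particular,

$$f(V)=\lim_n\frac{a_n(V)}n=\inf_n\frac{a_n(V)+C_0}n$$

exists, and $f(\mathbb R^d)=h$. An *extension* of $V$ is a subspace $U\supset V$ with $\dim U=\dim V+1$. We call $V$ *unsaturated* if $f(U)<f(V)+\chi$ for all its extensions.

Let $T_n(\varepsilon)$ be the set of words $u\in A^n$ with the following property. For each word $b$ of length at most $1/\varepsilon$ and each interval $J\subset[0,n)$, the number of occurrences of $b$ in $u$ within $J$ differs from $|J|\,\mathbb P(X_{[0,|b|)}=b)$ by at most $\varepsilon n$.

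By the ergodic theorem, almost surely $X_{[0,n)}\in T_n(\varepsilon)$ for all large $n$. A subword of length $m\ge\delta n$ of a word in $T_n(\delta\varepsilon)$ lies in $T_m(\varepsilon)$.

**Lemma 1** *Given $k$ and $\eta>0$, there is $\varepsilon>0$ such that, for all large $n$ and all $V$, each value of $\langle u\rangle_V$ is taken by at most*

$$\exp\Big(n\Big(\frac{a_k(V)+C_0}k+\eta\Big)\Big)$$

*words $u\in T_n(\varepsilon)$. In particular, $|T_n(\varepsilon)|\le\exp((h+\eta)n)$ for small $\varepsilon$ and large $n$.*

*Proof.* Let $u$ be uniform on the words in question. Apply (2) with blocks of length $k$, and average over the $k$ offsets. The end pieces contribute $O(k)$.

The entropy of a block given its cell is a concave, continuous function of the law of the block. As $V$ varies, only finitely many such functions occur. The average block law is arbitrarily close to the law of $X_{[0,k)}$ for small $\varepsilon$ and large $n$. This bounds $H(u)$ as claimed. For the last assertion take $V=\mathbb R^d$ and $k$ large. $\square$

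### *A.2 The exceptional parameters*

Let $Z_n(\varepsilon)$ be the set of $e\in(A-A)^n$ such that at least $\exp((h-\varepsilon)n)$ words $v\in T_n(\varepsilon)$ satisfy $v-e\in T_n(\varepsilon)$. This set of popular differences does not depend on $\beta$.

**Lemma 2** *For every $\eta>0$ there is $\varepsilon>0$ such that $|Z_n(\varepsilon)|\le\exp(2\eta n)$ for all large $n$.*

*Proof.* Let $a,a'$ be random letters. If $a-a'$ is independent of $a$ and also of $a'$, then it is uncorrelated with itself and hence constant. The set of joint laws on $A^2$ is compact. Hence there is $C_\eta$ such that every joint law satisfies

$$H(a-a')\le\eta+C_\eta\big(I(a-a';a)+I(a-a';a')\big).\tag{3}$$

Choose $e$ uniformly from $Z_n(\varepsilon)$, choose $v$ uniformly among the words associated with $e$, and put $v'=v-e$. Both $I(e;v)$ and $I(e;v')$ are at most

$$\iota=\log|T_n(\varepsilon)|-(h-\varepsilon)n .$$

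Let $P_j=(e_{[0,j)},v_{[0,j)})$, which carries the same information as $(e_{[0,j)},v'_{[0,j)})$. The chain rule gives

$$\sum_jI(e_j;v_j\mid P_j)\le\sum_jI(e;v_j\mid v_{[0,j)})=I(e;v),$$

and likewise for $v'$. Applying (3) conditionally on $P_j$, we obtain

$$\log|Z_n(\varepsilon)|=I(e;v)+H(e\mid v)\le\iota+\sum_jH(e_j\mid P_j)\le\eta n+(2C_\eta+1)\iota .$$

By Lemma 1, the last term is at most $\eta n$ for small $\varepsilon$ and large $n$. $\square$

Consider matrices whose columns are vector polynomials of degree less than $n$ with coefficients in $(A-A)-(A-A)$. Let $\mathcal P_K(n)$ be the set of their minors, of any size, that are not divisible by $z^K$. It has at most $\exp(Cn)$ elements.

Call $\beta$ *$K$-regular* if there is an integer $M\ge1$ such that $|P(\beta)|\ge\beta^{Mn}$ for all large $n$ and all $P\in\mathcal P_K(n)$. We define $\mathcal E=\mathcal E_1\cup\mathcal E_2$ as follows.

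- $\beta\in\mathcal E_1$ if $\beta$ fails to be $K$-regular for some $K$.
- $\beta\in\mathcal E_2$ if, for every $\varepsilon>0$, there are infinitely many $n$ for which some $e\in Z_n(\varepsilon)$ has $e_0\ne0$ and $|e(\beta)|\le\beta^{n/2}$.

**Lemma 3** *The set $\mathcal E$ has Hausdorff dimension zero.*

*Proof.* Fix $K$ and $0<b<b'<1$. The polynomials in $\bigcup_n\mathcal P_K(n)$ are uniformly bounded on compact subsets of the unit disc. Their first $K$ coefficients range over a finite set and are not all zero. They thus form a normal family whose closure does not contain the zero function.

Consequently each of them has at most $m_0$ zeros $z_i$ in $|z|\le b'$, for some fixed $m_0\ge1$. After these zeros are divided out, the maximum principle and Hurwitz's theorem give a uniform bound $|P(x)|\ge c\prod_i|x-z_i|$ on $[0,b]$, with $c>0$. For small $\tau$, the set $\{x\in[0,b]:|P(x)|\le\tau\}$ is therefore covered by $m_0$ intervals of length $C\tau^{1/m_0}$.

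Now select at most $\exp(c_1n)$ of these polynomials for each large $n$. Consider the $x\in[0,b]$ at which, for infinitely many $n$, a selected polynomial has modulus at most $\exp(-c_2n)$. By the covering, this set has dimension at most $m_0c_1/c_2$.

For $\mathcal E_1$, the number $c_1$ is fixed and $c_2$ is arbitrarily large. For $\mathcal E_2$, select from each $e$ a coordinate with nonzero constant term. Then $c_2$ is fixed, and $c_1$ is arbitrarily small by Lemma 2. A countable union over $K$ and $b$ finishes the proof. $\square$

### *A.3 Translations that preserve the code*

**Lemma 4** *Let $V$ be unsaturated. For $m$ in an infinite set, let $(w,w',D)$ be finitely valued, where $w,w'\in A^m$ have the same law and $D\in V^\perp$. Assume that*

1. *$\mathbb P(w\in T_m(\varepsilon))\to1$ for every $\varepsilon>0$;*
2. *$H(w)\ge hm-o(m)$ and $H(\langle w\rangle_V)\le(h-f(V))m+o(m)$;*
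3. *$\pi_VS(w')=\pi_VS(w)+D+O(\beta^m)$;*
4. *$I(D;w)=o(m)$.*

*Then $H([D]_m)=o(m)$.*

*Proof.* Write $f=f(V)$. By assumption 3, $D$ is bounded. Suppose that $H([D]_m)\ge\theta m$ along a subsequence, with $\theta>0$.

⟨1⟩ *Constants.* Let $C_1$ be the constant in (6) below, which depends only on $d$. Fix an integer $\ell$ with $\ell\theta\ge C_1+2$, and put $c=1/(d(\ell\chi+1))$.

If $\|\pi_U-\pi_{U'}\|\le\beta^k$, then $|a_k(U)-a_k(U')|\le C$. The extensions of $V$ form a compact set. Hence there are $\eta>0$ and finitely many $k$ such that each extension $U$ satisfies $(a_k(U)+C_0)/k\le f+\chi-\eta$ for one of them.

Put $\tau=c\eta/16$. By Lemma 1 and the ergodic theorem, there is $\varepsilon>0$ such that the following hold for all large $L$:

- Each value of $\langle u\rangle_V$ is taken by at most $\exp((f+\tau)L)$ words of $T_L(\varepsilon)$.
- For every extension $U$, each value of $\langle u\rangle_U$ is taken by at most $\exp((f+\chi-\eta+\tau)L)$ such words.
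- $\mathbb P(X_{[0,L)}\notin T_L(\varepsilon))\log|A|\le\tau$.

Fix a large $L$ and put $J=\lceil\beta^{-L}\rceil$. Choose $q$ so large that, among any $cq/2$ or more vectors of norm at most $\sqrt d$, there are $J^2$ at mutual distance at most $J^{-2}$. Finally choose an integer $\kappa\ge\ell$ with $q\beta^\kappa\le1$.

From now on, $C$ and $O(\cdot)$ may depend on $\ell$ but not on $L,q,\kappa$. Limits are taken as $m\to\infty$, and averages are over $t\in\{L,\dots,m\}$.

⟨2⟩ *Iterating the translation.* Let $w^0$ have the law of $w$. For $i=1,\dots,q$, draw $(w^i,D_i)$ from the law of $(w',D)$ given $w=w^{i-1}$. Every $w^i$ has the law of $w$, and

$$I(D_i;w^0,D_1,\dots,D_{i-1})\le I(D;w)=o(m).\tag{4}$$

The vector $R=\pi_VS(w^0)+\sum_iD_i$ is within $O(q\beta^m)$ of $\pi_VS(w^q)$. So $H([R]_m)\le(h-f)m+o(m)$, and telescoping gives

$$\operatorname{avg}_tH([R]_t\mid[R]_{t-L})\le L(h-f)+o(1).\tag{5}$$

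For a given $t$, put $E_i=[D_i]_{t+\kappa}$. Define a *reference law* by keeping the law of $(w^0,[D_1]_t,\dots,[D_q]_t)$ and drawing the $E_i$ independently, each from its conditional law given $[D_i]_t$. The relative entropy of the true law with respect to the reference law is $\Gamma_{t+\kappa}-\Gamma_t$, where

$$\Gamma_t=\sum_iI\big([D_i]_t;\,w^0,[D_1]_t,\dots,[D_{i-1}]_t\big).$$

The sequence $\Gamma_t$ is nondecreasing, and uniformly $o(m)$ by (4). By Pinsker's inequality, the total variation distance of the two laws is $o(1)$ on average.

⟨3⟩ *Finding a progression.* Using fresh randomness, draw a second cell $E_i'$ from the law of $E_i$ given $[D_i]_t$. Identify each cell that meets $V^\perp$ with a fixed point of $V^\perp$ inside it. Call $i$ *wide* if $|E_i-E_i'|\ge\beta^{t+\ell}$. Let $p_t$ be the probability of this event, which is the same for all $i$.

If $i$ is not wide, $E_i'$ leaves boundedly many possibilities for $[D_i]_{t+\ell}$. In any case $[D_i]_t$ leaves at most $(2\beta^{-\ell})^d$. Thus

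$$H([D]_{t+\ell}\mid[D]_t)=H([D_i]_{t+\ell}\mid[D_i]_t,E_i')\le C_1+p_t/c.\tag{6}$$

The left side has average at least $\ell\theta-o(1)$, so $\operatorname{avg}_tp_t\ge c$ for large $m$. Let $G_t$ be the event that at least $cq/2$ indices are wide. Since $\mathbb P(G_t)\ge p_t-c/2$,

$$p:=\operatorname{avg}_t\mathbb P(G_t)\ge c/2 .$$

Write each unordered pair $\{E_i,E_i'\}$ in lexicographic order as $(E_i^-,E_i^+)$. On $G_t$, select $J^2$ wide indices whose differences $E_i^+-E_i^-$ lie within $\beta^tJ^{-2}$ of one of them, called $\omega$. The selection is made by a fixed rule that depends only on the unordered pairs. Then $\omega\in V^\perp$ and

$$\beta^{t+\ell}\le|\omega|\le\sqrt d\,\beta^t .$$

Let $B$ be the number of selected indices with $E_i=E_i^+$. Outside $G_t$, select nothing and put $B=0$ and $\omega=0$. Let $\bar B=B\bmod J$. Let $\Lambda$ consist of the unordered pairs, the $E_i$ of the unselected indices, and $\lfloor B/J\rfloor$.

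Under the reference law, on $G_t$, the variable $B$ is binomial with parameters $J^2$ and $1/2$, given $w^0$, the pairs and the unselected $E_i$. Its atoms are at most $1/J$, and $\lfloor B/J\rfloor$ has bounded variance and hence bounded entropy. So $\bar B$ has conditional entropy at least $\log J-C$ there.

The conditional entropy of a variable with at most $J$ values is uniformly continuous in the total variation of the joint law. Under the true law we therefore have

$$\operatorname{avg}_tH(\bar B\mid\Lambda,w^0)\ge pL\chi-C-o(1).\tag{7}$$

⟨4⟩ *Counting entropy.* Put $s=t-L$, $W=w^0_{[s,t)}$, $\Theta=(w^0_{[0,s)},\Lambda)$ and $U=V+\mathbb R\omega$. By construction there is a function $b$ such that

$$R=b(\Theta)+\beta^s\pi_VS(W)+\bar B\omega+O(\beta^t).$$

This has three consequences. Since $|\bar B\omega|=O(\beta^s)$, the variable $\Theta$ leaves boundedly many possibilities for $[R]_s$. Applying $\pi_U$ shows that $(\Theta,[R]_t)$ leaves boundedly many for $\langle W\rangle_U$. By the lower bound on $|\omega|$, the triple $(\Theta,[R]_t,W)$ leaves boundedly many for $\bar B$. Hence

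$$\begin{aligned}H([R]_t\mid[R]_s)&\ge I([R]_t;W,\bar B\mid\Theta)-C\\&\ge H(W\mid\Theta)+H(\bar B\mid\Lambda,w^0)-H(W\mid\langle W\rangle_U,\Theta)-C.\end{aligned}\tag{8}$$

The variable $\Lambda$ is a function of $D_1,\dots,D_q$ and independent randomness. By (4), $H(w^0\mid D_1,\dots,D_q)\ge hm-o(m)$. The chain rule now gives

$$\operatorname{avg}_tH(W\mid\Theta)\ge Lh-o(1).$$

By assumption 1, the average law of $W$ tends to that of $X_{[0,L)}$. The subspace $U$ is determined by $\Theta$. It is an extension of $V$ on $G_t$ and equals $V$ otherwise. Distinguishing whether $W\in T_L(\varepsilon)$ and using ⟨1⟩, we get

$$\operatorname{avg}_tH(W\mid\langle W\rangle_U,\Theta)\le L\big(f+p(\chi-\eta)+2\tau\big)+\log2+o(1).$$

Insert these two bounds and (7) into (8), and compare with (5). The result is $L(p\eta-2\tau)\le C+o(1)$. Since $p\eta-2\tau\ge3c\eta/8$, this is false when $L$ is large. $\square$

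### *A.4 Below the critical value no direction is filled*

**Lemma 5** *If $\beta$ is $dK$-regular and $V$ is unsaturated of dimension $r$, then $f(V)\le H_r(K)/K$.*

*Proof.* The case $r=d$ is immediate, so let $r<d$. Fix an integer $M$ larger than the exponent in the definition of regularity. Let $n$ be a multiple of $K$ and put $m=Mn$.

Split $X_{[0,n+m)}=uw$ with $|u|=n$. Let $u'w'$ be a conditionally independent copy given the cell $\xi=\langle uw\rangle_V$, and put

$$D=\beta^{-n}\pi_V(S(u)-S(u')).$$

Assumptions 1–3 of Lemma 4 hold. Since $\pi_VS(u')=\pi_VS(u)+O(\beta^n)$, we have $H(u'\mid u)\le a_n(V)+C$. On the other hand,

$$H(u'\mid u,w)=H(u\mid\xi)=a_{n+m}(V)-H(w\mid u,\xi)\ge a_{n+m}(V)-a_m(V)-C.$$

So $H(u'\mid u)$ and $H(u'\mid u,w)$ both equal $nf(V)+o(n)$. It follows that

$$I(D;w)\le I(u;w)+I(u';w\mid u)=o(n),$$

and Lemma 4 gives $H([D]_m)=o(n)$. The pair $(u,[D]_m)$ leaves boundedly many possibilities for the fine cell $\zeta=[\pi_VS(u')]_{n+m}$. Therefore

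$$H(u'\mid\zeta)\ge H(u'\mid u)-H([D]_m)-C=nf(V)-o(n).\tag{9}$$

Take all nonzero differences of words of length $n$ with equal fine cells, and divide each by the largest possible power of $z$. Use the resulting polynomials $e$ as the columns of a matrix. Every $e(\beta)$ is bounded and lies within $C\beta^m$ of $V$. Every minor of size $r+1$ is thus $O(\beta^{Mn})$ at $\beta$. For large $n$, regularity forces it to be divisible by $z^{dK}$.

Let $z^{\nu_1},\dots,z^{\nu_d}$, with $\nu_1\le\dots\le\nu_d\le\infty$, be the diagonal of the Smith normal form of this matrix over $\mathbb R[[z]]$. Missing entries count as zero. Then $\nu_1+\dots+\nu_{r+1}\ge dK$, so $\nu_{r+1}\ge K$. The last $d-r$ rows of the invertible row transformation form a filter $F$ of corank $r$ with $F(z)e(z)\equiv0\bmod z^K$ for every column $e$.

Cut $u'$ into blocks of length $K$. If two words have the same fine cell and agree before some block, then $F$ has the same output on that block for both. The chain rule gives $H(u'\mid\zeta)\le(n/K)H_r(K)$. Now compare with (9). $\square$

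**Lemma 6** *Suppose that $H_r(K)<rK\chi$ for $1\le r\le d$ and that $\beta$ is $dK$-regular. Then $\{0\}$ is unsaturated and $f(\{0\})=0$.*

*Proof.* Choose $V$ of maximal dimension $r$ subject to $f(V)\ge\chi\dim V$. The zero subspace satisfies this condition, so $V$ exists. By maximality it is unsaturated. Lemma 5 gives $r\chi\le f(V)\le H_r(K)/K$. This forces $r=0$, and $H_0(K)=0$. $\square$

The hypotheses of Lemma 6 hold for some $K$ whenever $\beta<\beta_c$ and $\beta\notin\mathcal E_1$.

### *A.5 Error-free decoding*

**Lemma 7** *Let $\beta<\beta_c$, $\beta\notin\mathcal E$ and $R_0>0$. There is $\varepsilon>0$ such that, for all large $n$, some set $B_n$ of at most $\exp((h-\varepsilon)n)$ words has the following property:*

$$u,u'\in T_n(\varepsilon)\setminus B_n,\quad|S(u)-S(u')|\le R_0\beta^n\quad\Longrightarrow\quad u_0=u_0'.$$

*Proof.* Join two words of $T_n(\varepsilon)$ if their codes are within $R_0\beta^n$ and their symbols at position $0$ differ. The vertices of a maximal matching meet every edge. If the lemma fails, there are therefore a sequence $n\to\infty$, numbers $\varepsilon_n\to0$, and matchings in $T_n(\varepsilon_n)$ with more than $\exp((h-\varepsilon_n)n)$ vertices.

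Let $u$ be a uniformly chosen matched word and $u'$ its partner. They have the same law. Let $M$ be an exponent for the $1$-regularity of $\beta$. Put $t=\lfloor n/(M+2)\rfloor$ and $m=n-t$, and split $u=vw$ and $u'=v'w'$ with $|v|=|v'|=t$.

Lemma 1 gives $H(v)\le ht+o(n)$ and $H(w)\le hm+o(n)$, while $H(u)\ge hn-o(n)$. Thus

$$H(v)=ht+o(n),\qquad H(w)=hm+o(n),\qquad I(v;w)=o(n).$$

Moreover, $S(v')=S(v)+O(\beta^t)$. Since $f(\{0\})=0$ by Lemma 6, Lemma 1 leaves only $\exp(o(n))$ possibilities for $v'$ once $v$ is known.

Put $e=v-v'$ and $D=\beta^{-t}e(\beta)$. Then $S(w')=S(w)+D+O(\beta^m)$ and

$$I(D;w)\le I(v;w)+H(v'\mid v)=o(n).$$

Lemma 4 applies with $V=\{0\}$ and gives $H([D]_m)=o(n)$.

Consider two distinct values of $e$. Divide their difference by the largest possible power of $z$, and apply regularity to a coordinate with nonzero constant term. This shows that the corresponding values of $D$ are at least $\beta^{Mt}$ apart. Since $m\ge(M+1)t$, the cell $[D]_m$ determines $e$ for large $n$. Hence $H(e)=o(n)$ and $H(v\mid e)\ge ht-o(t)$.

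Some value of $e$ is therefore shared by at least $\exp(ht-o(t))$ pairs $(v,v')$. For every fixed $\varepsilon>0$, this value lies in $Z_t(\varepsilon)$ once $n$ is large. It has $e_0\ne0$ and $|e(\beta)|=O(\beta^t)$. Thus $\beta\in\mathcal E_2$, a contradiction. $\square$

*Proof of Theorem 1.* Apply Lemma 7 with $R_0=2+4\rho$, and put $m=\lceil\delta n\rceil$. For a small $\varepsilon'\le\delta\varepsilon$, let $\mathcal G_n$ consist of the words in $T_n(\varepsilon')$ that have no subword in $B_m$.

A word in $T_n(\varepsilon')\setminus\mathcal G_n$ is specified by a position, an element of $B_m$, and the two remaining pieces. If $\varepsilon'$ is small enough, a piece of length $l$ has at most $\exp(hl+\varepsilon\delta n/5)$ possibilities. For pieces shorter than a small fixed fraction of $n$ this is trivial, and for the others it follows from Lemma 1. So for large $n$,

$$|T_n(\varepsilon')\setminus\mathcal G_n|\le\exp\big((h-\varepsilon\delta/2)n\big).$$

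The words in this set whose probability is at most $\exp(-(h-\varepsilon\delta/4)n)$ have total probability at most $\exp(-\varepsilon\delta n/4)$. By the Borel–Cantelli lemma, the Shannon–McMillan–Breiman theorem and the ergodic theorem, almost surely $X_{[0,n)}\in\mathcal G_n$ for all large $n$.

Given $y$, let $\Psi_n$ pick the lexicographically first $u\in\mathcal G_n$ with $|S(u)-y|\le(1+\rho)\beta^n$ and return its first $n-m=\lfloor(1-\delta)n\rfloor$ symbols. If there is no such word, it returns a fixed one. When $X_{[0,n)}\in\mathcal G_n$ and $|y-Y|\le\beta^n$, the true word is a candidate.

Suppose that two candidates first differ at a position $j<n-m$. Their subwords of length $m$ starting at $j$ lie in $T_m(\varepsilon)\setminus B_m$. The codes of these subwords differ by at most

$$2(1+\rho)\beta^{n-j}+2\rho\beta^m\le R_0\beta^m .$$

This contradicts Lemma 7, so the output is correct. Together with Lemma 3, this proves the theorem. $\square$

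## B Proof of Theorem 2

⟨1⟩ *We show that $f(\{0\})\ge h_r-r\chi$ for every $\beta$ and $r$.* Let $F$ attain $H_r(n)$. Consider the differences $e$ of words of length $n$ with equal output.

Complete $F$ by $r$ constant rows to a matrix $G$ that is invertible over $\mathbb R[[z]]$. Then $d-r$ fixed coordinates of each $Ge$ are divisible by $z^n$. By the Cauchy–Binet formula, a minor of size $j>r$ formed from such differences is divisible by $z^{(j-r)n}$. The absolute values of its coefficients sum to at most $Cn^d$. Its modulus at $\beta$ is thus at most $Cn^d\beta^{(j-r)n}$. This bound also holds trivially for $j\le r$.

Choose vectors $e(\beta)$ successively, the $j$th at maximal distance $\sigma_j$ from the span of its predecessors. All the $e(\beta)$ then lie in a box with half-sides $\sigma_1\ge\dots\ge\sigma_d$. The bound on the minors gives

$$\sigma_1\cdots\sigma_j\le Cn^d\beta^{(j-r)n}.$$

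Let $j$ be the number of half-sides that exceed $\beta^n$. Any translate of the box meets at most $C\sigma_1\cdots\sigma_j\beta^{-jn}\le Cn^d\beta^{-rn}$ cells of level $n$. For $u=X_{[0,n)}$ we conclude that

$$a_n(\{0\})\ge H(u)-H(Fu)-H([S(u)]_n\mid Fu)\ge H_r(n)-r\chi n-O(\log n).$$

⟨2⟩ *We show that $H(X_{[0,L)}\mid Y)\ge Lf(\{0\})$.* Denote the left side by $H^*$ and let $\eta>0$. By martingale convergence, there is a finite grid whose cell boundaries carry no mass of $Y$ and for which the entropy of $X_{[0,L)}$ given the cell of $Y$ is at most $H^*+\eta$.

By Fano's inequality, there is then $\tau>0$ such that $H(X_{[0,L)}\mid\hat Y)\le H^*+2\eta$ for every random vector $\hat Y$ with $|\hat Y-Y|\le\tau$.

Expand $a_n(\{0\})$ by the chain rule into blocks of length $L$. For the block starting at $s$, the conditioning determines $\sum_j\beta^jX_{s+j}$ up to $O(\beta^{n-s})$. This error is at most $\tau$ for all but boundedly many blocks. Hence $Lf(\{0\})\le H^*+2\eta$. Letting $\eta\to0$ and using ⟨1⟩ proves the theorem. $\square$

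## C Proof of Theorem 3

Choose $K$ with $H_r(K)<rK\log(1/\beta_0)$ for all $r\ge1$. The lowest nonzero coefficient of a polynomial $P\in\mathcal P_{dK}(n)$ is an integer whose modulus is bounded by some $N_K$, independently of $n$.

Let $\beta=p/q\le\beta_0$ be in lowest terms. If $p>N_K$, the rational root test gives $P(\beta)\ne0$. Then $|P(\beta)|\ge q^{-dn}$, so $\beta$ is $dK$-regular. Among the rationals with $p\le N_K$, all but finitely many are so small that the code is injective on $A^{\mathbb N}$. It thus suffices to treat $dK$-regular $\beta\le\beta_0$. For these, $\{0\}$ is unsaturated by Lemma 6.

We build a second source whose code has the same law. Let $Y_0'$ have the law of $Y$. Given $Y_j'=y$, draw $X_j'$ from the law of $X_0$ given $Y=y$, and put $Y'_{j+1}=(y-X'_j)/\beta$.

The pair $(Y_0',Y_1')$ has the law of $(Y,\sum_j\beta^jX_{j+1})$. So $(Y_j')$ is a bounded stationary Markov chain, and $Y_0'=\sum_j\beta^jX_j'$. If a Borel set $B$ satisfies $1_B(Y_0')=1_B(Y_1')$ almost surely, then the event $\{Y\in B\}$ is shift invariant for the original source and has probability $0$ or $1$. The chain is therefore ergodic, and so is $X_j'=Y_j'-\beta Y_{j+1}'$.

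For every line $U$, the difference

$$f(U)-f(\{0\})=\lim_n\frac{H([Y]_n)-H([\pi_UY]_n)}n$$

depends only on the law of $Y$. Hence $\{0\}$ is also unsaturated for $X'$. Lemma 5 with $r=0$ shows that the quantity $a_n'(\{0\})$ of the new source is $o(n)$. But the Markov property gives

$$a_n'(\{0\})\ge H(X'_{[0,n)}\mid Y_0')-C=nH(X_0\mid Y)-C.$$

Thus $Y$ determines $X_0$. It then determines $(Y-X_0)/\beta$, and the other symbols follow by induction. $\square$

## D Proof of Theorem 4

The recursions for $\mathsf c^t$ and $\mathbf y^t$ give

$$\boldsymbol c^{I_t}-\mathbf y^t=(\boldsymbol c^{I_t}-\mathsf c^t)+(1-\beta)(\boldsymbol w^{I_{t-1}}-\mathbf x^{t-1})+\beta(\boldsymbol c^{I_{t-1}}-\mathbf y^{t-1}).$$

Taking $L^2$ norms and using stationarity, we obtain

$$\mathbb E\,|\boldsymbol c^{I_t}-\mathbf y^t|^2\le CQ,\tag{10}$$

where $C$ depends only on $\alpha$ and $\beta$.

*(a)* Put $n=\lfloor(1-\delta/3)\log(1/Q)/(2\chi)\rfloor$. By (10), the vector $\boldsymbol c^{I_t}/(1-\beta)$ is within $\beta^n$ of $Y$ except with probability $O(Q^{\delta/3})$. Apply the decoder of Theorem 1 with $\delta/3$ in place of $\delta$.

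*(b)* A function of the winner takes at most $N$ values. The Shannon–McMillan–Breiman theorem therefore gives the upper bound.

For the construction, put $n=\lfloor(1-\delta/2)\log N/h\rfloor$. Let $\Omega$ be the convex hull of $A\cup\{0\}$, and let $P=(1-\beta)S(T_n(\varepsilon))\subset\Omega$. Fix $\eta>0$ with $\beta(1+\eta)\le\sqrt\beta$.

Around each point of $P$, consider the balls of radii $2^j\beta^n$, $j\ge0$, up to the first that contains $\Omega$. In the intersection of each ball with $\Omega$, choose a net of mesh $\eta2^{j-1}\beta^n$ with boundedly many points. The union $\mathcal C$ of these nets satisfies

$$\operatorname{dist}(y,\mathcal C)\le\eta\big(\operatorname{dist}(y,P)+\beta^n\big)\qquad(y\in\Omega).$$

Take $A\times\mathcal C$ as the set of prototypes. It has at most $Cn|T_n(\varepsilon)|$ elements. By Lemma 1 this is at most $N$ when $\varepsilon$ is small and $N$ is large.

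The winner has weight $\mathbf x^t$, and its context is a point of $\mathcal C$ nearest to $\mathsf c^t\in\Omega$. The error $\Delta_t=|\boldsymbol c^{I_t}-\mathbf y^t|$ thus satisfies

$$\Delta_t\le\sqrt\beta\,\Delta_{t-1}+\eta\big(\operatorname{dist}(\mathbf y^t,P)+\beta^n\big).$$

With probability tending to one, $X_{[0,3n)}\in T_{3n}(\varepsilon/3)$. In that case $\operatorname{dist}(\mathbf y^s,P)=O(\beta^n)$ at each of the last $2n$ times $s$, and so $\Delta_t=O(\beta^n)$. Apply the decoder $\Psi_{n-C}$ of Theorem 1, with $\delta/3$ in place of $\delta$, to $\boldsymbol c^{I_t}/(1-\beta)$.

*(c)* Rank the prototypes by their distance from $(\mathbf x^t,\mathbf y^t)$, breaking ties by index. Let $k$ be the rank of the winner and $\Delta$ its distance. A volume comparison gives $k\le(1+2\Delta/(\theta g))^{2d}$. By (10) and the definition of $Q$, we have $\mathbb E\Delta\le Cg$. Hence

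$$H(I_t\mid\mathbf x^t,Y)\le H(k)\le2\,\mathbb E\log k+\log(\pi^2/6)\le C_\theta,$$

independently of $g$ and of the map. Theorem 2 now yields

$$H(X_{[0,L)}\mid I_t)\ge\lambda L-\log|A|-C_\theta .$$

By Fano's inequality, for a sufficiently large fixed $L$, every decoder errs with probability greater than $p=\lambda/(2\log|A|)$.

Finally, let $\mathcal C$ be a maximal $g$-separated subset of the convex hull of $A$. For small $g$, the prototypes $A\times\mathcal C$ are $g$-separated, and the map has $Q\le g^2$. $\square$
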